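# Bahadur Representation and Normal Approximation of the NPMLE Based on Partly Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Of $n$ failure times with a continuous, strictly increasing distribution function, $m$ are observed exactly and the rest are independently interval-censored. Huang (1999) proved that the nonparametric maximum likelihood estimator (NPMLE) is asymptotically Gaussian when $m/n$ has a positive limit and the examination times are separated or finitely supported. We prove finite-sample bounds on the uniform distance between the NPMLE and its efficient linear approximation. If $m/n$ is bounded below and the number of examinations has finite mean, the distance is $O_p(n^{-1}\log^3 n)$ for every law of the examination times, and the power of $n$ is optimal. If the examination times satisfy density bounds on an interior interval, with no separation required, the distance is $O_p(m^{-1}\log^5 n)$ for all $m\ge Cn^{1/3}\log^{10/3}n$. On that interval the NPMLE is then asymptotically normal with the efficient variance whenever $m\gg n^{1/3}\log^7n$. The exponent $1/3$ is sharp for the normal approximation of increments. Under local continuity conditions we find the variance explicitly when $m/n\to0$.

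**Keywords and phrases:** Bahadur representation, Berry–Esseen bound, interval censoring, maximum principle, nonparametric maximum likelihood, self-consistency.

## 1. Introduction and description of the data

Let $T_1,\dots,T_n$ be independent failure times with distribution function $F_0$. The first $m\ge1$ are observed. Each of the other $N=n-m$ subjects has a schedule of $K\ge1$ examination times $U_1<\dots<U_K$, where $K$ may be random. The schedules are i.i.d. and independent of the failure times. A schedule cuts the time axis into $K+1$ *cells*, and only the cell containing the failure time is recorded. We denote the recorded cells by $I_1,\dots,I_N$.

For fixed $K$, Huang (1999, Theorem 3.2) proved that the NPMLE is efficient and that $n^{1/2}(\widehat F_n-F_0)$ converges to a Gaussian process, under three assumptions.

- (A1) $m/n\to\alpha>0$.
- (A2) $F_0$ is continuous and strictly increasing.
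- (A3) The examination times are either finitely supported, or continuously distributed with gaps bounded away from zero.

He conjectured that (A3) is unnecessary, and noted that the rate should be slower than $n^{1/2}$ when (A1) fails.

First-order results for related models with a positive fraction of exact observations are due to Gu and Zhang (1993), Van der Vaart (1994) and Yu, Wong and Li (2001). Efficient combination of right-censored and current status samples is studied in arXiv:2508.10357. With current status data alone, the rate is $n^{1/3}$ and the limit is not normal (Groeneboom and Wellner (1992)). For the Kaplan–Meier estimator, Major and Rejtő (1988) obtained a linear approximation with error $n^{-1}$ up to logarithms. We know of no published analogue for partly interval-censored data, where the estimator has no closed form, and of no published limit law when $m\to\infty$ and $m/n\to0$.

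We supply both, under (A2).

- Theorem 3.1 gives such an approximation for any schedule with $EK<\infty$. Huang's conjecture and a Berry–Esseen bound follow.
- Theorems 3.2 and 3.3 drop (A1) and (A3) together, under the density condition (B) of Section 3. They give the efficient normal approximation down to $m\approx n^{1/3}$, up to logarithms, and show that for increments the exponent cannot be lowered.
- Theorem 5.1 identifies the rate and the constant under local continuity conditions. The rate is $(mn)^{1/4}$ for separated examinations, and $\{mn\log(n/m)\}^{1/4}$ when consecutive examinations have positive density on the diagonal.

Several ideas in the proofs are borrowed. We start from the identity of Van der Laan (1996) for the NPMLE in convex models. The bound in Lemma 4.1 is a continuous form of the fact that no wire in a resistor network carries more than the total current; see Doyle and Snell (1984) for background. Related integral equations were studied by Geskus and Groeneboom (1999). Lemma 6.2 combines the summation argument of Young (1936) with the idea of the Koksma–Hlawka inequality. We use these tools to bound the remainder by a multiple of its own square root. This avoids the Donsker property left open in Huang's Remark 6.1.

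## 2. Definition of the NPMLE and its linear approximation

Throughout, (A2) holds on the time axis, $\kappa=E(K+1)<\infty$, and $n\ge3$. After the change of time $t\mapsto F_0(t)$, we may take $F_0$ uniform on $(0,1]$, with examination times in $(0,1)$.

Intervals are written $I=(a,b]$, with length $|I|$, and $G(I)=G(b)-G(a)$. The supremum norm is $\|\cdot\|$. For a law $F$ on $(0,1]$, let $F^I$ be $F$ conditioned on $I$, with $F^I=F_0^I$ if $F(I)=0$. Write $F^If=\int f\,dF^I$.

An NPMLE $\widehat F_n$ is any maximizer of
$$\prod_{i\le m}F\{T_i\}\prod_{j\le N}F(I_j).$$
Differentiation along $(1+\varepsilon f)\,dF$ shows that it is *self-consistent*:
$$\sum_{i\le m}f(T_i)+\sum_{j\le N}F^{I_j}f=0\quad\text{for all bounded Borel $f$ with }\int f\,dF=0.\tag{2.1}$$

Let $\Lambda(E)$ be $N$ times the expected number of cells of one schedule that belong to $E$. Then $\Lambda$ has total mass $N\kappa$, and
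$$\Lambda\{I:x\in I\}=N\qquad(0<x\le1).\tag{2.2}$$
Define
$$\mathcal K_Ff(x)=\int1_I(x)\,F^If\,\Lambda(dI),\qquad A=m+\mathcal K_{F_0}.$$
On $L_2(0,1)$, the operator $\mathcal K_{F_0}$ equals $NP$, where $P$ is an average of conditional expectation operators. Hence $A$ is self-adjoint and $m\le A\le n$. By Lemma 4.1 below, $A$ is also invertible on the bounded Borel functions.

Put $f_t=1_{(0,t]}-t$ and $\varphi_t=A^{-1}f_t$, and define
$$Y(t)=\sum_{i\le m}\varphi_t(T_i)+\sum_{j\le N}F_0^{I_j}\varphi_t.\tag{2.3}$$
The summands are independent and centered, and $\operatorname{Cov}(Y(s),Y(t))=\langle f_s,A^{-1}f_t\rangle$.

Let $\sigma^2(J)=\operatorname{Var}Y(J)$ and $\sigma(t)=\sigma((0,t])$. The Cauchy–Schwarz inequality for $A$ gives
$$\sigma^2(J)=\sup_g\frac{g(J)^2}{\mathcal E(g)},\qquad \mathcal E(g)=\langle g',Ag'\rangle=m\int g'^2+\int\frac{g(I)^2}{|I|}\Lambda(dI).\tag{2.4}$$
The supremum is over nonzero absolutely continuous $g$ with $g'\in L_2$ and $g(0)=g(1)=0$. Since $\mathcal E(g)$ is the Fisher information in the direction $F_0+\varepsilon g$, $\sigma^2(J)$ is the information bound and $Y$ is the efficient linear term.

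## 3. Asymptotic distribution of the NPMLE

The first theorem puts no further restriction on the schedule.

**THEOREM 3.1.** *(Arbitrary examination times.) There is an absolute constant $C$ such that, for every $\lambda\ge\log n$, with probability at least $1-e^{-\lambda}$, every self-consistent $F$ satisfies*
$$\|F-F_0-Y\|\le C\kappa^2\Big(\frac nm\Big)^4\frac{\lambda^3}{m}.$$
*In particular, this holds for every NPMLE.*

For an estimator $\widetilde F$, and $\Phi$ the standard normal distribution function, let
$$d(\widetilde F,J)=\sup_z\big|\Pr\{\widetilde F(J)-F_0(J)\le z\sigma(J)\}-\Phi(z)\big|.$$

**COROLLARY 3.1.** *Suppose that (A1) holds and that the law of the schedule is fixed.*

*(i) $n^{1/2}(\widehat F_n-F_0)$ converges weakly, in the supremum norm, to a centered Gaussian process with the efficient covariance $\langle f_s,\{\alpha+(1-\alpha)P\}^{-1}f_t\rangle$.*

*(ii) For fixed $0<t<1$, $d(\widehat F_n,(0,t])=O(n^{-1/2}\log^3n)$.*

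**Remark 3.1.** Under (A1), the order $n^{-1}$ of the remainder cannot be improved. Take $m=N$ and a single examination at a fixed time $u$. Let $F_m$ be the empirical distribution function of the exact observations, and let $\hat p$ be the fraction of all subjects who fail by time $u$. Fix $0<t<u$. When $F_m(u)>0$ we have $\widehat F_n(t)=\hat pF_m(t)/F_m(u)$. Also
$$\varphi_t=\frac{t}{un}f_u+\frac1m\Big(f_t-\frac tuf_u\Big).$$
Therefore
$$\widehat F_n(t)-t-Y(t)=\{\hat p-F_m(u)\}\Big\{\frac{F_m(t)}{F_m(u)}-\frac tu\Big\}.$$
Multiplied by $n$, this converges in law to a product of two independent nondegenerate normal variables.

The factor $(n/m)^4$ can be removed under the following condition on the transformed examination times.

**Assumption (B).** All examination times lie in $\Sigma=[\tau_0,\tau_1]$, where $0<\tau_0<\tau_1<1$. The times $U_1$ and $U_K$ have densities $p_0$ and $p_1$ with $0<c_0\le p_0+p_1\le C_0$ on $\Sigma$. The mean measure of the pairs $(U_k,U_{k+1})$, $1\le k<K$, has a density $q\le C_0$.

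For example, (B) holds for the order statistics of any fixed number of i.i.d. times on $\Sigma$ whose density is bounded above and away from zero. Adjacent examinations may be arbitrarily close.

**THEOREM 3.2.** *(Few exact observations.) Under (B) there is a constant $C$, depending only on $\tau_0,\tau_1,c_0,C_0$, with the following property. If $\lambda\ge\log n$ and $m^3\ge Cn\lambda^{10}$, then with probability at least $1-e^{-\lambda}$ every NPMLE satisfies*
$$\|\widehat F_n-F_0-Y\|\le C\,\frac{\lambda^5}{m}.$$

Let $\mathcal J_n$ be the set of intervals with an endpoint in $\Sigma$ and with length at least
$$\eta=\min(\tau_0,1-\tau_1)\Big\{\frac{m}{n\log(en/m)}\Big\}^{1/2}.$$
It contains $(0,t]$ for every $t\in\Sigma$.

**THEOREM 3.3.** *Suppose that (B) holds.*

*(i) For all $m\le n$, with $C$ depending only on the constants in (B),*
$$\sup_{J\in\mathcal J_n}d(\widehat F_n,J)\le C\Big(\frac{n\log^{21}n}{m^3}\Big)^{1/4}.$$
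*The bound tends to zero if $m/(n^{1/3}\log^7n)\to\infty$.*

*(ii) If $m=O(n^{1/3})$, then $\liminf_n\sup_{J\in\mathcal J_n}d(\widetilde F_n,J)>0$ for every sequence of estimators $\widetilde F_n$ that are distribution functions.*

We do not claim that the powers of the logarithms are optimal, and we do not determine the limit law when $m$ is of order $n^{1/3}$.

## 4. Self-consistency equations

This section turns (2.1) into a formula for the remainder. We first solve the information equation at an arbitrary law $F$, which need not be close to $F_0$.

**LEMMA 4.1.** *For every law $F$ on $(0,1]$ and every $t\in[0,1]$, there is a bounded Borel function $\varphi$ such that*
$$m\varphi+\mathcal K_F\varphi=1_{(0,t]}-F(t)\quad\text{on }(0,1],\tag{4.1}$$
*and such that, with $g(x)=\int_{(0,x]}\varphi\,dF$,*
$$\|\varphi\|\le1/m,\qquad g\ge0,\qquad g(1)=0,\qquad N\,E\{g(U_1)+g(U_K)\}\le1.\tag{4.2}$$
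*Moreover, $\varphi(x)=-F(t)/m+\rho[x,1]$ for a signed measure $\rho$ on $[0,1]$ whose total variation $V$ satisfies*
$$mV\le1+2\int|F^I\varphi|\,\Lambda(dI)\le2\kappa n/m.\tag{4.3}$$
*If $F$ charges every interval, then $m+\mathcal K_F$ is invertible on the bounded Borel functions.*

*Proof.* First let $F$ charge every interval. The operator $\mathcal K_F$ maps bounded sequences to sequences that are bounded in variation, and these have pointwise convergent subsequences by Helly's theorem. By dominated convergence, it maps bounded pointwise convergent sequences to uniformly convergent ones. Thus $\mathcal K_F^2$ is compact.

If $(m+\mathcal K_F)f=0$, integration against $f\,dF$ gives $f=0$ $F$-a.e., and then the equation gives $f=0$ everywhere. Every nonzero spectral point of an operator with a compact power is an eigenvalue (Dunford and Schwartz (1958), Section VII.4). So $m+\mathcal K_F$ is invertible.

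The solution of (4.1) is left-continuous, by the form of $\mathcal K_F$. Integrating (4.1) against $F$ and using (2.2) gives $g(1)=0$.

Let $\beta$ be nondecreasing and 1-Lipschitz. Each increment of $\beta\circ g$ is the corresponding increment of $g$ times a number in $[0,1]$. Differentiating along dyadic partitions, we get $d(\beta\circ g)=\psi\,dF$ with $\varphi\psi\ge\psi^2$ $F$-a.e. Integrating (4.1) against this measure gives
$$m\int\varphi\psi\,dF+\int\frac{g(I)\,(\beta\circ g)(I)}{F(I)}\Lambda(dI)=\beta(g(t))-\beta(0).\tag{4.4}$$
Both integrands are nonnegative. We make three choices of $\beta$.

- Suppose $|\varphi(x)|>1/m$. Then $\varphi$ has one sign and $|\varphi|>1/m$ on some interval $J=(x-\varepsilon,x]$. Let $\beta$ be the projection onto the interval with endpoints $g(x-\varepsilon)$ and $g(x)$. The left side of (4.4) is at least $m\int_J\varphi^2dF>|g(J)|$, while the right side is at most $|g(J)|$. This contradiction proves $\|\varphi\|\le1/m$.
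- For $\beta(y)=\min(y,0)$ the right side is nonpositive. Hence $\psi=0$ and $g\ge0$.
- For $\beta(y)=\min(y,\varepsilon)$, keep only the first and last cell of each schedule and use $F(I)\le1$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives the last part of (4.2).

Since $1_I(x)=1\{x\le b\}-1\{x\le a\}$, equation (4.1) yields (4.3) with
$$m\rho=\delta_t-\int F^I\varphi\,(\delta_b-\delta_a)\,\Lambda(dI).\tag{4.5}$$

For general $F$, apply the above to $F_\varepsilon=(1-\varepsilon)F+\varepsilon F_0$. For each $I$, $F_\varepsilon^I\to F^I$ in total variation. By (4.3) and Helly's theorem, the solutions converge pointwise along a sequence $\varepsilon\downarrow0$. Both (4.1) and (4.2) pass to the limit, and (4.3) follows as before. □

Call $F$ *nearly self-consistent* if $F\{T_i\}\ge1/(n+1)$ for all $i\le m$ and the left side of (2.1) is at most $\|f\|$ in absolute value for every $f$ allowed there. Taking $f=1_{\{T_i\}}-F\{T_i\}$ shows that self-consistent laws have this property.

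Let $\nu(dI)=|I|\Lambda(dI)$, which is the mean of $\sum_j\delta_{I_j}$. Define
$$B=F_m-F_0,\qquad M=\sum_j\delta_{I_j}-\nu,\qquad \mu(dI)=M(dI)-Y(I)\Lambda(dI).$$

**LEMMA 4.2.** *Almost surely, $Y(t)=B(t)+\int_0^tw$ for all $t$, where $E\int w^2\le4\kappa n^2$ and*
$$mw(x)=\int\frac{1_I(x)}{|I|}\,\mu(dI)\quad\text{for a.e. }x.\tag{4.6}$$
*Moreover, for every nearly self-consistent $F$ and every $t$, with $\varphi$ from Lemma 4.1,*
$$\Big|F(t)-t-Y(t)-\int(F^I\varphi-F_0^I\varphi)\,\mu(dI)\Big|\le\frac1m.\tag{4.7}$$

*Proof.* Put
$$\xi_1(x)=\int\frac{1_I(x)}{|I|}M(dI),\qquad \xi_2(x)=\int\frac{1_I(x)B(I)}{|I|}\Lambda(dI).$$
Independence gives $E\int\xi_1^2\le N\kappa$. The Cauchy–Schwarz inequality and (2.2) give
$$E\int\xi_2^2\le N\int\frac{EB(I)^2}{|I|}\Lambda(dI)\le\frac{N^2\kappa}{m}.$$
Both functions integrate to zero. So $w=A^{-1}(\xi_1-\xi_2)$ integrates to zero and satisfies the moment bound. Let $\widetilde Y=B+\int_0^\cdot w$, and define $\widetilde\mu$ as $\mu$ with $\widetilde Y$ in place of $Y$. The equation $Aw=\xi_1-\xi_2$ is exactly (4.6) for $\widetilde\mu$.

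Integrate (4.1) against $d\widetilde Y$, which has total mass zero:
$$\begin{aligned}\widetilde Y(t)&=m\int\varphi\,dB+\int F_0^I\varphi\,d\widetilde\mu+\int F^I\varphi\;\widetilde Y(I)\,\Lambda(dI)\\&=m\int\varphi\,dB+\int F^I\varphi\,dM-\int(F^I\varphi-F_0^I\varphi)\,d\widetilde\mu.\end{aligned}$$
Taking $F=F_0$ shows that $\widetilde Y=Y$. Next, integrating (4.1) against Lebesgue measure gives
$$m\int\varphi\,dB+\int F^I\varphi\,dM=\sum_i\varphi(T_i)+\sum_jF^{I_j}\varphi+F(t)-t.$$
For nearly self-consistent $F$, the two sums together are at most $1/m$ in absolute value. This proves (4.7). □

## 5. Efficiency gain from the censored observations

Huang (1999) assessed the gain over $F_m$ by simulation, because the limiting covariance is implicit. When $m/n\to0$ the gain has a closed form. Under (B), define for $x\in\Sigma$
$$v(x)=\frac{p_0(x)}x+\frac{p_1(x)}{1-x}+\int_\Sigma\frac{q(x\wedge y,x\vee y)}{|x-y|}\,dy.$$

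**THEOREM 5.1.** *Suppose that the law of the schedule is fixed and satisfies (B), that $\tau_0<t<\tau_1$, that $m/n\to0$, and that $m/(n^{1/3}\log^7n)\to\infty$. Assume one of the following.*

*(a) $q(a,b)=0$ whenever $b-a$ is below some positive constant, and $v$ is continuous at $t$. In this case put $c_n=v(t)$.*

*(b) $q(a,b)\to q_0>0$ as $a,b\to t$ with $a<b$. In this case put $c_n=q_0\log(n/m)$.*

*Then $\sigma^2(t)\sim(4mnc_n)^{-1/2}$ and*
$$(4mnc_n)^{1/4}\{\widehat F_n(t)-F_0(t)\}\to_d N(0,1).$$

The ratio of the asymptotic variances of $F_m(t)$ and $\widehat F_n(t)$ is therefore equivalent to $2t(1-t)(c_nn/m)^{1/2}$.

Current status data fall under (a). On the original time scale, with continuous positive failure and examination densities $f_0$ and $f_U$, the asymptotic variance is
$$\frac12\Big\{\frac{f_0(t)F_0(t)(1-F_0(t))}{f_U(t)\,mn}\Big\}^{1/2}.$$

## 6. Proofs

The symbol $\lesssim$ hides a constant that is absolute in Sections 6.1 and 6.2, and that may later depend on the constants in (B). We identify the cell $(a,b]$ with the point $(a,b)$. A *rectangle* is a product of two intervals, with any endpoint conventions.

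### 6.1. Preliminary bounds

**LEMMA 6.1.** *Let $\kappa\le n$ and $\lambda\ge\log n$. With probability at least $1-e^{-\lambda}$, for all intervals $J$, all $t$ and all rectangles $Q$,*
$$|B(J)|+|Y(J)|\lesssim\sqrt{\lambda|J|/m}+\lambda/m,\qquad |Y(t)|\lesssim\sqrt\lambda\,\sigma(t)+\lambda/m,\tag{6.1}$$
$$|M(Q)|\lesssim\sqrt{\lambda\nu(Q)}+\lambda.\tag{6.2}$$

*Proof.* The summands of $Y(J)$ are bounded by $2/m$, and $\sigma^2(J)\le|J|/m$. Bernstein's inequality and a union bound give (6.1) on a grid with mesh of order $e^{-6\lambda}$.

By Lemma 4.2 and Markov's inequality, $\int w^2\lesssim e^{4\lambda}$ outside an event of probability $e^{-\lambda}/4$. Between neighboring grid points, $\int_0^\cdot w$ and $\sigma$ then oscillate by $O(1/m)$. Since $F_m$ is monotone, $B$ oscillates there by $O(\lambda/m)$. This proves (6.1).

For (6.2) we use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1). For $N$ i.i.d. points and a class of sets of VC dimension $D$, they imply the following. With probability at least $1-e^{-x}$, every count differs from its mean $\nu(Q)$ by at most $C\{\sqrt{\nu(Q)y}+y\}$, where $y=D\log(N+2)+x$. Rectangles have $D=4$. □

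From now on we work on this event and fix a nearly self-consistent $F$. Put
$$H=F-F_0,\qquad r=m\|H-Y\|,\qquad \Gamma=\lambda^{3/2}+r^{1/2},\qquad \delta=C_1(\lambda+r)/m.$$
Note that $\sqrt{m\delta}\lesssim\Gamma$. If the absolute constant $C_1$ is large enough, (6.1) gives
$$|H(J)|\lesssim\sqrt{\lambda|J|/m}+\delta,\qquad |H(J)|\le\tfrac12\sqrt{\delta\max(|J|,\delta)}.\tag{6.3}$$
In particular, $|J|/2\le F(J)\le3|J|/2$ when $|J|\ge\delta$. By (6.1), there is also a constant $C_2$ such that every interval longer than $C_2\lambda/m$ contains an exact observation. Such an interval has $F$-mass at least $1/(n+1)$.

For a function $f$ on a rectangle $Q$, consider representations of $f$ as a signed mixture of indicators of subrectangles. Let $\|f\|_Q$ be the infimum of the total variation of the mixing measure. This norm has three properties.

- It is submultiplicative, since rectangles are closed under intersection.
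- A nonnegative monotone or unimodal function of one endpoint has norm at most its supremum, since its upper level sets are intervals.
- Any function of one endpoint has norm $\lesssim$ its supremum norm plus its variation.

Writing $1/F(I)=\int_0^\infty e^{\theta F(a)}e^{-\theta F(b)}\,d\theta$, we obtain
$$\|1/F(I)\|_Q\le1/\inf_QF(I),\qquad \|1/|I|\|_Q\le1/\inf_Q|I|.\tag{6.4}$$

**LEMMA 6.2.** *Let $Q=\mathcal A\times\mathcal B$ be a rectangle of cells and let $\delta\le h\le1$. Suppose that $|\mathcal A|\le h$ and that $x\in[0,1]$ is within $4h$ of every point of $\mathcal A$. Then*
$$\Big|\int_Qf(a,b)\{H(a)-H(x)\}\,dM\Big|\lesssim\|f\|_Q\Big\{\Gamma\sqrt{\lambda\nu(Q)h/m}+\lambda h\Big\}.$$
*The same holds with the roles of the two endpoints exchanged.*

*Proof.* It suffices to treat $f=1$ and apply the result to subrectangles. Bisect $\mathcal A$ repeatedly. Level $k$ has $2^k$ pieces of length at most $h_k=2^{-k}h$. Stop at the last level $k_*$ with $h_{k_*}\ge\delta$, so that $k_*\lesssim\lambda$.

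On each piece of level $k$, let $H_k$ be the value of $H$ at a chosen point of the piece. Then
$$H-H(x)=\{H_0-H(x)\}+\sum_{k=1}^{k_*}(H_k-H_{k-1})+(H-H_{k_*}).$$
By (6.3), the term of level $k$ is, on each piece of that level, a constant of size $\lesssim\sqrt{\lambda h_k/m}+\delta$. On each piece of level $k_*$, the last term has supremum and variation $\lesssim\delta$, because $F$ and $F_0$ are monotone.

Apply (6.2) on each piece and sum by the Cauchy–Schwarz inequality. The integral is at most a constant times
$$\sum_{k=0}^{k_*}\Big(\sqrt{\frac{\lambda h_k}m}+\delta\Big)\Big(\sqrt{\frac{\lambda\nu(Q)h}{h_k}}+\frac{\lambda h}{h_k}\Big)\lesssim\Big(\frac{\lambda^{3/2}}{\sqrt m}+\sqrt\delta\Big)\sqrt{\lambda\nu(Q)h}+\lambda h.\qquad\square$$

We use the Whitney decomposition of $\{0\le a<b\le1\}$. Its *squares* are the products $\mathcal A\times\mathcal B$ of nonadjacent dyadic intervals of a common length $h$ whose parents are adjacent, with $\mathcal A$ to the left of $\mathcal B$. Dyadic intervals are closed on the left, and the last one also contains $1$. The squares partition the set of cells. Cells in a square of side $h$ satisfy $h<|I|\le4h$, and each dyadic interval occurs in a bounded number of squares.

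Given a dyadic number $h_*$, call a cell *short* if its square has side at most $h_*$, and *long* otherwise.

**LEMMA 6.3.** *Suppose that $\Lambda\{I:x\in I,\ |I|\le8h_*\}\le\gamma m$ for all $x$, where $\gamma\ge1$. Then, with $\varphi$ and $V$ from Lemma 4.1,*
$$\Big|\int_{\rm short}(F^I\varphi-F_0^I\varphi)\,d\mu\Big|\lesssim V\gamma\lambda^{3/2}\Gamma.$$

*Proof.* We have $F^I\varphi-F_0^I\varphi=\int D_s(I)\rho(ds)$, where
$$D_s(I)=F^I(0,s]-F_0^I(0,s].$$
It suffices to prove $|\int_{\rm short}D_s\,d\mu|\lesssim\gamma\lambda^{3/2}\Gamma$ for each $s$. Always $|D_s|\le1$. Also $D_s$ vanishes unless $a<s<b$ and $F(I)>0$, in which case
$$D_s(I)=\frac{(b-s)H(a,s]-(s-a)H(s,b]}{|I|\,F(I)}.\tag{6.5}$$

For $|I|\ge\delta$, (6.3) and (6.5) give $|D_s(I)|\le\sqrt{\delta/|I|}$. Together with (6.1), this shows that $|D_s(I)Y(I)|\lesssim\sqrt{\lambda\delta/m}$ for all $I$. Hence
$$\int_{\rm short}|D_s(I)Y(I)|\,\Lambda(dI)\lesssim\gamma\sqrt\lambda\,\Gamma.$$

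It remains to bound the integral against $M$. For each side $h\le h_*$, a bounded number of squares meet $\{a<s<b\}$. Each intersection is a rectangle $Q$ with $\nu(Q)\le4\gamma mh$. There are three ranges of $h$.

*(i) $h\le C_2\lambda/m$.* Put $h_1=\min(h_*,C_2\lambda/m)$. All these cells lie in the rectangle $\{s-4h_1\le a<s<b\le s+4h_1\}$, whose $\nu$-mass is $\lesssim\gamma\lambda$. By (6.2) its $|M|$-mass is also $\lesssim\gamma\lambda$.

*(ii) $C_2\lambda/m<h<\delta$.* Put $x=F(a,s]$ and $y=F(s,b]$, so that $x+y\ge1/(n+1)$ on $Q$. Then
$$F^I(0,s]=\frac x{x+y}=\int_0^\infty(xe^{-\theta x/2})\,e^{-\theta x/2}e^{-\theta y}\,d\theta.$$
The first factor is unimodal in $a$, and each of the others is monotone in one endpoint. Therefore
$$\|F^I(0,s]\|_Q\le\int_0^\infty\min(1,\theta^{-1})\,e^{-\theta/(2n+2)}\,d\theta\lesssim\lambda.$$
Also $\|F_0^I(0,s]\|_Q\lesssim1$ by (6.4). By (6.2), $Q$ contributes $\lesssim\lambda\sqrt{\lambda\gamma mh}$. The sum over this range is $\lesssim\lambda^{3/2}\sqrt{\gamma m\delta}\lesssim\gamma\lambda^{3/2}\Gamma$.

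*(iii) The remaining sides, for which $h\ge\delta$.* By (6.4), the coefficients of the two increments of $H$ in (6.5) have norm $\lesssim1/h$. By Lemma 6.2, $Q$ contributes $\lesssim\Gamma\sqrt{\gamma\lambda}+\lambda$. There are $O(\lambda)$ such sides. □

### 6.2. Proof of Theorem 3.1

If $\kappa>n$ the bound is trivial, since $\|H\|\le1$ and $\|Y\|\le n/m$. Otherwise take $h_*=1$, so that every cell is short, and take $\gamma=n/m$. By (4.3), (4.7) and Lemma 6.3,
$$r\lesssim1+\kappa(n/m)^2\lambda^{3/2}\big(\lambda^{3/2}+r^{1/2}\big).$$
Since $r$ is finite, it follows that $r\lesssim\kappa^2(n/m)^4\lambda^3$. □

### 6.3. Proof of Theorem 3.2

Put $\ell=(m/n)^{1/2}$. The hypothesis says that $m\ell/\lambda^5$ exceeds a large constant. In particular we may assume that $\kappa\le2+C_0\le n$.

Choose a dyadic $h_*\in(c_1\ell/2,c_1\ell]$, where $c_1$ is a small constant fixed in Step 1. For small $c_1$, the first and last cells of every schedule are longer than $8h_*$, and Lemma 6.3 applies with $\gamma=1$. Divide $(\tau_0,\tau_1]$ into intervals, called *windows*, with lengths in $[h_*,2h_*]$.

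We record some consequences of (B). For $f\ge0$ with $f(0)=f(1)=0$,
$$\int_{\rm long}\frac{f(a)+f(b)}{|I|}\Lambda(dI)\lesssim n\lambda\int_\Sigma f.\tag{6.6}$$
A square of side $h$ has $\nu$-mass $\lesssim nh^3$. Its part with an endpoint in a given window has $\nu$-mass $\lesssim n\ell h^2$. These bounds include first and last cells, which occur only when $h\gtrsim1$.

By (4.2), both $N\int_\Sigma g\le1/c_0$ and $g\le1/m$. So for every $F$ and $t$,
$$\int_\Sigma g\lesssim1/n.\tag{6.7}$$
For $F=F_0$, the function $g$ is $(1/m)$-Lipschitz and $g(t)=\sigma^2(t)$. If $t\in\Sigma$, this gives $m\sigma^4(t)\lesssim\int_\Sigma g$, so $\sigma^2(t)\lesssim\ell/m$. By (6.1),
$$\sup_\Sigma|Y|\lesssim\sqrt{\lambda\ell/m}.\tag{6.8}$$

The short cells meeting a window $J$ have $\Lambda$-mass $\lesssim m$ and $\nu$-mass $\lesssim m\ell$. Apply Bernstein's inequality to the integral against $M$, and (6.1) to the integral against $Y(I)\Lambda(dI)$. Outside a further event of probability $e^{-\lambda}$,
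$$\Big|\int_{\rm short}F_0^I(J)\,d\mu\Big|\lesssim\sqrt{\lambda m\ell}\quad\text{for every window }J.\tag{6.9}$$

In Steps 1–3 we assume that $\delta\le h_*/3$. Step 4 removes this assumption. Fix $t\in[0,1]$, and let $\varphi,g,\rho,V$ be as in Lemma 4.1 for the law $F$.

**Step 1. Localization of $\varphi$.** For long cells, $|F^I\varphi|=|g(I)|/F(I)\le2\{g(a)+g(b)\}/|I|$. By (6.6) and (6.7),
$$\int_{\rm long}|F^I\varphi|\,\Lambda(dI)\lesssim\lambda.\tag{6.10}$$

Let $S=\sum_J\sup_J|\varphi|$, summed over the windows. The short cells starting in a given window have $\Lambda$-mass at most $8C_0Nh_*^2\le8C_0c_1^2m$, and they lie in a bounded number of neighboring windows. Hence (4.3) gives
$$mV\le O(\lambda)+C_3c_1^2mS,$$
where $C_3$ does not depend on $c_1$.

In a window $J$, choose $x$ in the first third and $y$ in the last third such that $g(x)+g(y)\lesssim h_*^{-1}\int_Jg$. Since $F(x,y]\ge h_*/6$,
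$$\sup_J|\varphi|\le|\rho|(J)+|F^{(x,y]}\varphi|\le|\rho|(J)+O\Big(h_*^{-2}\int_Jg\Big).$$
Summing and using (6.7), we get $S\le V+O(1/m)$. Fix $c_1$ so that also $C_3c_1^2\le1/2$. Then
$$V+S\lesssim\lambda/m.\tag{6.11}$$
By Lemma 6.3, the short cells contribute $\lesssim\lambda^{5/2}\Gamma/m$ to the integral in (4.7).

For long cells, use the identity
$$F^I\varphi-F_0^I\varphi=\frac1{|I|}\Big\{\int_I\varphi\,dH-H(I)\,F^I\varphi\Big\}.$$
Their contribution is $R_1-R_2$, where
$$R_1=\int\varphi W\,dH,\qquad W(x)=\int_{\rm long}\frac{1_I(x)}{|I|}\,d\mu,\qquad R_2=\int_{\rm long}\frac{g(I)H(I)}{F(I)|I|}\,d\mu.$$

**Step 2. The term $R_1$.** Let $(x,y]$ be a subinterval of a window $J$. For $z\in(x,y]$,
$$W(z)-W(y)=\int_{\rm long}\frac{1\{z\le b<y\}-1\{z\le a<y\}}{|I|}\,d\mu.\tag{6.12}$$
All endpoints lie in $\Sigma\cup\{0,1\}$, and $Y(0)=Y(1)=0$. So (6.6) and (6.8) give
$$\int_{\rm long}\frac{\{1_J(a)+1_J(b)\}|Y(I)|}{|I|}\Lambda(dI)\lesssim n\lambda\ell\sqrt{\lambda\ell/m}=\lambda^{3/2}\sqrt{m/\ell}.\tag{6.13}$$

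For each of the $O(\lambda)$ long sides $h$, the integral against $M$ in (6.12) involves a bounded number of rectangles. By (6.2) and (6.4), each contributes $\lesssim h^{-1}(\sqrt{\lambda n\ell h^2}+\lambda)$. Thus the oscillation of $W$ on $J$ is $\lesssim\lambda^{3/2}\sqrt{m/\ell}$.

Next, (4.6) gives
$$\int_JW=m(Y-B)(J)-\int_{\rm short}F_0^I(J)\,d\mu,$$
which is $O(\sqrt{\lambda m\ell})$ by (6.1) and (6.9). Therefore $\sup_J|W|\lesssim\lambda^{3/2}\sqrt{m/\ell}$. By (6.3), increments of $H$ within a window are $\lesssim\sqrt{\delta\ell}$. It follows that
$$|W(y)H(x,y]|\lesssim\lambda^{3/2}\Gamma.$$

By (6.12) and Fubini's theorem, $\int_{(x,y]}\{W-W(y)\}\,dH$ equals
$$\int_{\rm long}\frac{1\{x<b<y\}\{H(b)-H(x)\}-1\{x<a<y\}\{H(a)-H(x)\}}{|I|}\,d\mu.$$
The part against $Y(I)\Lambda(dI)$ is $\lesssim\lambda^{3/2}\Gamma$ by (6.13). For the part against $M$, apply Lemma 6.2 with length parameter $2h_*$. The squares of side $h$ contribute
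$$\lesssim h^{-1}\Big\{\Gamma\sqrt{\lambda n\ell^2h^2/m}+\lambda\ell\Big\}\lesssim\sqrt\lambda\,\Gamma.$$
Summing over $h$, we conclude that
$$\Big|\int_{(x,y]}W\,dH\Big|\lesssim\lambda^{3/2}\Gamma.\tag{6.14}$$

The same bound holds inside each of the outer intervals $J=(0,\tau_0]$ and $J=(\tau_1,1]$. No short cell meets them, and $W$ is constant on each. By (4.6) the constant is $m(Y-B)(J)/|J|=O(\sqrt{\lambda m})$, while $\|H\|\lesssim\sqrt\delta$.

On any window or outer interval $J$, integration by parts and (6.14) give
$$\Big|\int_J\varphi W\,dH\Big|\lesssim\Big\{\sup_J|\varphi|+|\rho|(J)\Big\}\lambda^{3/2}\Gamma.$$
By (4.2) and (6.11), $|R_1|\lesssim\lambda^{5/2}\Gamma/m$.

**Step 3. The term $R_2$.** For long cells, (6.1) and (6.3) give $|H(I)Y(I)|/|I|\lesssim\sqrt{\lambda\delta/m}$. By (6.10), the part of $R_2$ against $Y(I)\Lambda(dI)$ is $\lesssim\lambda^{3/2}\Gamma/m$.

In the part against $M$ we may replace $g$ by $\tilde g=g1_\Sigma$. The variation of $g$ on $\Sigma$ is at most $\sum_JF(J)\sup_J|\varphi|\lesssim\ell\lambda/m$. By (6.7), the same bound holds for $\sup_\Sigma g$, and hence for the variation of $\tilde g$.

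On any interval, the supremum of $\tilde g$ is at most its average plus its variation. Summing over the squares $Q$ of a fixed long side $h$, we get
$$\sum_Q\|\tilde g(b)-\tilde g(a)\|_Q\lesssim\frac{\ell\lambda}m+\frac1{nh}\lesssim\frac{\ell\lambda}m.$$

In each square $Q=\mathcal A\times\mathcal B$, fix $x\in\mathcal A$ and write $H(I)=\{H(b)-H(x)\}-\{H(a)-H(x)\}$. By (6.4) and Lemma 6.2, the squares of side $h$ together contribute
$$\lesssim\frac{\ell\lambda}m\cdot\frac1{h^2}\Big\{\Gamma\sqrt{\lambda nh^4/m}+\lambda h\Big\}\lesssim\frac{\lambda^{3/2}\Gamma}m.$$
Summing over $h$ gives $|R_2|\lesssim\lambda^{5/2}\Gamma/m$.

All these bounds are uniform in $t$. By (4.7), $r\lesssim\lambda^4+\lambda^{5/2}r^{1/2}$, and so $r\lesssim\lambda^5$.

Put $c_2=c_1/(12C_1)$. The assumption $\delta\le h_*/3$ holds if $r/m\le c_2\ell$ and $\lambda/m\le c_2\ell$. Since $m\ell/\lambda^5$ is large, we have proved that for every nearly self-consistent $F$,
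$$\|F-F_0-Y\|\le c_2\ell\quad\Longrightarrow\quad\|F-F_0-Y\|\le C_4\lambda^5/m\le c_2\ell/8.\tag{6.15}$$

**Step 4. A continuity argument.** We add the censored observations one at a time, raising the weight of each continuously from $0$ to $1$.

For $0\le k\le N$, let *sample $k$* consist of the exact observations and $I_1,\dots,I_k$. Let $Y_k$ be its linear term, and put $\ell_k=\{m/(m+k)\}^{1/2}\ge\ell$. Apply the preceding argument to each sample, with $3\lambda$ in place of $\lambda$. Then (6.8) and (6.15) hold for all $k$, with adjusted constants, outside an event of probability $2ne^{-3\lambda}\le e^{-\lambda}$.

By (4.6), $Y_{k+1}-Y_k$ is linear on each outer interval, and it vanishes at $0$ and $1$. So (6.8) gives, for $m\ell/\lambda$ large,
$$\|Y_{k+1}-Y_k\|\le O\big(\sqrt{\lambda\ell_k/m}\big)\le c_2\ell_k/8.\tag{6.16}$$

Fix an NPMLE $\widehat F_n$. The sets $\{T_i\}$, $i\le m$, and $I_j$ generate a finite partition of $(0,1]$. On each member of the partition fix a law, taking the conditional law of $\widehat F_n$ whenever it is defined. The mixtures of these laws form a finite-dimensional simplex $\mathcal F$ that contains $\widehat F_n$.

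For $u=k+\theta\le N$ with $0\le\theta\le1$, let $\mathcal M_u$ be the set of maximizers in $\mathcal F$ of
$$L_u(F)=\sum_{i\le m}\log F\{T_i\}+\sum_{j\le k}\log F(I_j)+\theta\log F(I_{k+1}),$$
where the last term is omitted if $\theta=0$. Each $\mathcal M_u$ is nonempty, compact and convex.

Members of $\mathcal M_u$ maximize $L_u$ over all laws, because $L_u$ depends only on the masses of the partition. They therefore satisfy (2.1) for sample $k$ with the extra term $\theta F^{I_{k+1}}f$. Hence they are nearly self-consistent for sample $k$.

The set $\mathcal G_k=\{(u,F):k\le u\le k+1,\ F\in\mathcal M_u\}$ is closed. Indeed, $L_u(F)$ is jointly upper semicontinuous, it is continuous in $u$ at interior points of $\mathcal F$, and its supremum over the interior equals its maximum. Thus $\mathcal G_k$ is compact and projects onto an interval with connected fibers. It is therefore connected.

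By (6.15), the continuous function $\|F-F_0-Y_k\|$ on $\mathcal G_k$ takes no value in $(c_2\ell_k/8,c_2\ell_k]$. If it is at most $c_2\ell_k$ on $\mathcal M_k$, it is therefore at most $c_2\ell_k/8$ on all of $\mathcal G_k$. Then (6.16) gives
$$\|F-F_0-Y_{k+1}\|\le c_2\ell_k/4\le c_2\ell_{k+1}\qquad(F\in\mathcal M_{k+1}).$$
The induction starts because $\mathcal M_0=\{F_m\}$ and $Y_0=B$. Since $\widehat F_n\in\mathcal M_N$, a final application of (6.15) proves the theorem. □

### 6.4. Proofs of Corollary 3.1 and Theorem 3.3

*Weak convergence.* Lemma 4.1 holds, with the same proof, for real $m>0$ and $N\ge0$. So $\alpha+(1-\alpha)P$ is invertible on the bounded Borel functions for $0<\alpha\le1$, and its inverse is norm-continuous in $\alpha$.

Let $\rho_t^\alpha$ be the measure (4.5) for $(m,N)=(\alpha,1-\alpha)$ and $F=F_0$. By (4.3) and (4.5), it is bounded in total variation and continuous in $\alpha$ in that norm, uniformly in $t$. Since $\varphi_t$ has mean zero, $n\varphi_t=\int f_s\,\rho_t^{m/n}(ds)$. Hence
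$$n^{1/2}Y(t)=\int Z_n(s)\,\rho_t^{m/n}(ds),\qquad Z_n(s)=n^{-1/2}\Big\{\sum_if_s(T_i)+\sum_jF_0^{I_j}f_s\Big\}.$$

The classes $\{1_{(0,s]}\}$ and $\{I\mapsto F_0^I(0,s]\}$ are bounded and linearly ordered, so they are VC-subgraph and Donsker. Thus $Z_n$ converges weakly to a tight Gaussian process. The continuous mapping theorem and Theorem 3.1 prove Corollary 3.1(i).

*Normal approximation.* For independent centered summands $X_i$ with total variance $\sigma^2$, the Berry–Esseen theorem bounds the error of the normal approximation by $C\sum E|X_i|^3/\sigma^3$. For $Y(J)$ this is $\lesssim1/\{m\sigma(J)\}$.

Suppose that $\|\widehat F_n-F_0-Y\|\le\Delta$ with probability at least $1-1/n$, where $\Delta\ge1/m$. Since $\sigma(J)\le1$, it follows that
$$d(\widehat F_n,J)\lesssim\Delta/\sigma(J).\tag{6.17}$$
As $A\le n$, we have $\sigma^2(t)\ge t(1-t)/n$. With Theorem 3.1, this proves Corollary 3.1(ii).

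Now assume (B), and let $J\in\mathcal J_n$. Let $g$ be the tent function of height $1$ and half-width $\eta$, centered at an endpoint of $J$ in $\Sigma$. Then $|g(J)|=1$. Use $g(I)^2\le|I|^2/\eta^2$ for interior cells with $|I|\le\eta$, and $g(I)^2\le g(a)^2+g(b)^2$ for all other cells. This gives
$$\mathcal E(g)\lesssim m/\eta+n\eta\log(e/\eta)\lesssim m/\eta.$$
By (2.4),
$$\sigma^2(J)\gtrsim\eta/m\qquad(J\in\mathcal J_n).\tag{6.18}$$
Theorem 3.3(i) follows from (6.17), (6.18) and Theorem 3.2 with $\lambda=\log n$. If the size condition of Theorem 3.2 fails, the asserted bound is trivial.

For part (ii), take $J=(\tau_0,\tau_0+\eta]$. By (6.18), $\eta/\sigma(J)\lesssim\sqrt{m\eta}=O(1)$. Every distribution function satisfies $\widetilde F_n(J)-F_0(J)\ge-\eta$. Thus $d(\widetilde F_n,J)\ge\Phi(-\eta/\sigma(J))$, which is bounded away from zero. □

### 6.5. Proof of Theorem 5.1

By Theorem 3.3(i), it suffices to evaluate $\sigma^2(t)$. Put
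$$L=\log(n/m),\qquad\zeta=\ell L,\qquad b_n=(mnc_n)^{1/2},\qquad\ell_*=m/b_n.$$
Define $v_\zeta$ as $v$, with the integral restricted to $|x-y|>\zeta$. Fix $\varepsilon\in(0,1)$. There is a neighborhood $\mathcal O\subset\Sigma$ of $t$ on which
$$|Nv_\zeta/(nc_n)-1|\le\varepsilon$$
for large $n$. In case (a) this follows from continuity. In case (b) it follows from $2\log(1/\zeta)\sim L$.

For large $n$,
$$\mathcal E(g)=m\int g'^2+N\int_\Sigma v_\zeta g^2-2\int_{|I|>\zeta}\frac{g(a)g(b)}{|I|}\,d\Lambda+\int_{|I|\le\zeta}\frac{g(I)^2}{|I|}\,d\Lambda.\tag{6.19}$$

*Upper bound.* Take $g=\int_0^\cdot\varphi_t$, so that $\mathcal E(g)=g(t)=\sigma^2(t)$. Only interior cells contribute to the third term of (6.19). By (6.7), that term is
$$O\Big(\frac n\zeta\Big(\int_\Sigma g\Big)^2\Big)=O\Big(\frac1{n\zeta}\Big)=o(1/b_n).$$
Also by (6.7), there are points $x_-<t<x_+$ in $\mathcal O$ with $g(x_\pm)=O(1/n)=o(1/b_n)$. The first two terms of (6.19) sum to at least
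$$2\sqrt{1-\varepsilon}\,b_n\int_{x_-}^{x_+}|gg'|\ge\sqrt{1-\varepsilon}\,b_n\{2g(t)^2-g(x_-)^2-g(x_+)^2\}.$$
So $y_n=b_n\sigma^2(t)$ satisfies $y_n\ge2\sqrt{1-\varepsilon}\,y_n^2-o(1)$. As $\varepsilon$ is arbitrary, $\limsup y_n\le1/2$.

*Lower bound.* Take $g(x)=\chi((x-t)/\ell_*)$, where $\chi\ge0$ is Lipschitz, has compact support and satisfies $\chi(0)=1$. The third term of (6.19) is nonpositive. In case (a) the fourth term vanishes for large $n$. In case (b), splitting the cells at length $\ell_*$, as for the tent function, shows that it is
$$O\big(n\ell_*\{1+\log(\zeta/\ell_*)\}\big)=O(n\ell_*\log L)=o(b_n).$$
Hence
$$\limsup\mathcal E(g)/b_n\le\int(\chi'^2+\chi^2).$$
Approximating $e^{-|x|}$ by such $\chi$ makes the right side arbitrarily close to $2$. By (2.4), $\liminf y_n\ge1/2$. □
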